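# Finding a Fixed Point of the Unimodular Power Method to High Accuracy is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power method-like iteration of Soltanalian and Stoica is a standard local method for maximizing a positive definite quadratic form over unimodular vectors. For an $n\times n$ matrix with condition number $\kappa$, it reaches an $\varepsilon$-approximate fixed point within $n\kappa/\varepsilon^2$ steps. We study how far this guarantee can be improved in the worst case. When the complex entries and $\varepsilon$ are given in binary, finding any $\varepsilon$-approximate fixed point, by any algorithm, is shown to be PLS-complete, even if $\kappa=O(n)$. Coming within a constant distance of an exact fixed point is PLS-hard as well. Two unconditional lower bounds are proved for the iteration itself, from suitably chosen starting points. It can need $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ steps in polylogarithmic dimension. On matrices with small Gaussian integer entries, it can stall for a number of steps doubly exponential in $n$ before approaching the global optimum.

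**Keywords:** unimodular codes, quadratic programming, generalized power method, local search complexity.

## I. Introduction

Many design problems for constant-modulus codes take the form of a unimodular quadratic program,
$$\text{UQP:}\qquad \max_{s\in\Omega^n} f(s)=s^HRs,$$
where $\Omega$ is the unit circle and $R$ is Hermitian positive definite. Soltanalian and Stoica [1] proposed to optimize it locally by the iteration
$$s^{(t+1)}=T(s^{(t)}),\qquad T(s)=e^{j\arg(Rs)},\tag{1}$$
and called its fixed points *hyper points*. We set $T(s)_i=s_i$ when $(Rs)_i=0$. We call $s\in\Omega^n$ an *$\varepsilon$-hyper point* if $\|T(s)-s\|_2\le\varepsilon$, which is the natural stopping test for (1).

### A. Motivation

UQP is NP-hard [2], and hyper points serve in [1] as the attainable substitute for global optima. The cone approximation of that paper is built at a hyper point, and its algorithm MERIT runs (1) as an inner loop. The cost of reaching a hyper point is not analyzed there.

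Asking for a hyper point is a weak demand, since all local maxima and possibly many saddle points qualify. One might therefore hope that (1), or an accelerated version, finds one in time polynomial in the input length and $\log(1/\varepsilon)$. We show that this would make every problem in PLS, the class of polynomial local search problems [3], solvable in polynomial time.

### B. Related Work

In phase synchronization, (1) is known as the generalized power method. For a rank-one signal with sufficiently weak noise and a suitable initialization, it converges to the global optimum [4] at a linear rate [5], [6]. These results do not cover general matrices.

For binary vectors, finding a single-flip local optimum of a quadratic form is PLS-complete [7]. This does not transfer directly to hyper points: if $R$ is real and its diagonal is large enough, every sign vector is a hyper point.

Fearnley, Goldberg, Hollender and Savani proved that finding a KKT point of a smooth function on a box is complete for CLS $=$ PPAD $\cap$ PLS [8], and later that quadratic functions suffice [9]. Deligkas, Fasoulakis and Ioannidis extended the latter result to polynomially bounded coefficients [10]. Hollender and Zampetakis [11] proved PLS-completeness for stationary points of bounded smooth functions on the plane. Their functions are described by general programs rather than by low-degree polynomials.

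The works [9] and [11] are the closest to ours. A UQP offers neither the inequality constraints used to build gates in [9] nor the freedom of objective in [11].

Finally, the order $\varepsilon^{-2}$ is known to be essentially tight for steepest descent on general smooth functions [12]. We know of no earlier bound of this kind for (1).

### C. Contributions of this Work

- Finding an $\varepsilon$-hyper point, with $R$ and $\varepsilon$ in binary, is PLS-complete even when $\kappa\le212n$ (Theorem 4). It is thus strictly harder than the KKT problem for box-constrained quadratic programs, unless PLS $\subseteq$ PPAD.
- For the same matrices, it is PLS-hard to find a vector within $1/10$, entrywise, of some exact hyper point (Theorem 4).
- The exponent $2$ in the bound $n\kappa/\varepsilon^2$ cannot be lowered for (1), at the cost of any polynomial factor in $n$ and $\kappa$ (Theorem 7).
- From a ball of starting points of constant radius, (1) can stall for $2^{2^{(n-1)/2}}$ steps on a matrix with Gaussian integer entries of size $O(n)$ (Theorem 8). A doubly exponential upper bound holds for the time spent away from the hyper points (Theorem 1).

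### D. Organization of the Paper

Section II gives the upper bounds. Section III embeds trigonometric landscapes in UQP. Section IV proves the hardness result, and Section V presents the slow examples. Section VI concludes, and the longer proofs are in the Appendix.

*Notation:* We write $j=\sqrt{-1}$. The extreme eigenvalues of $R$ are $\sigma_1\ge\sigma_n>0$, and $\kappa=\sigma_1/\sigma_n$. The step length is $d_t=\|s^{(t+1)}-s^{(t)}\|_2$. The norm $\|E\|_{C^1}$ is the largest supremum norm among $E$ and its first partial derivatives. A complex number is called rational if its real and imaginary parts are.

## II. Some Properties of the Iteration

As a function of one entry, $f$ equals a constant plus $2\Re(\bar s_i\sum_{k\ne i}R_{ik}s_k)$. At a local maximum we therefore have $\bar s_i(Rs)_i\ge R_{ii}>0$, so every local maximum is a hyper point.

The derivative of $f$ with respect to the phase of $s_i$ is $2\Im(\bar s_i(Rs)_i)$, and
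$$|\Im(\bar s_i(Rs)_i)|\le|(Rs)_i|\,|T(s)_i-s_i|.\tag{2}$$
For $v=T(s)-s$ we have $\Re(v^HRs)\ge0$. This gives the ascent inequality underlying the convergence argument of [1]:
$$f(T(s))-f(s)=2\Re(v^HRs)+v^HRv\ge\sigma_n\|v\|_2^2.\tag{3}$$

**Theorem 1.** *The following hold for every starting point.*

1. *$\sum_t d_t^2\le n\kappa$. Hence at most $n\kappa/\varepsilon^2$ iterates fail to be $\varepsilon$-hyper points.*
2. *Fix a rational $c>0$. If $R$ has $b$-bit Gaussian integer entries, then at most $2^{b\,2^{O(n^2)}}$ iterates are at Euclidean distance at least $c$ from all hyper points.*

*Proof.* Part 1 follows by summing (3), since $0\le f\le n\sigma_1$.

For part 2, consider the triples $(s,s',w)\in\Omega^n\times\Omega^n\times\mathbb R_{\ge0}^n$ such that $(Rs)_i=w_is'_i$ for all $i$ and $s$ is at distance at least $c$ from every hyper point. They form a compact set, which we may assume nonempty. On this set, $\|s-s'\|_2^2$ has a positive minimum.

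The values of $\|s-s'\|_2^2$ are described by a formula with two quantifier blocks of $O(n)$ variables and polynomials of bounded degree. By quantifier elimination [13, Ch. 14], the formula is equivalent to one in univariate integer polynomials with coefficients of $b\,2^{O(n^2)}$ bits. The minimum is a root of one of these, so it is at least $2^{-b\,2^{O(n^2)}}$. Since $\log\kappa=O(n(b+\log n))$, part 1 completes the proof. ∎

## III. Embedding a Landscape in UQP

A UQP couples phases only through their pairwise differences. To obtain other interactions we add auxiliary entries, each of which aligns itself with a linear form in the main entries and so contributes the modulus of that form. The idea resembles the mediator gadgets of Hamiltonian complexity [14].

Call a trigonometric polynomial in $p\ge3$ variables *admissible of degree $\Delta$* if it has the form
$$P(\theta)=\sum_{k\in\mathcal F}\Re\big(\gamma_ke^{jk^T\theta}\big).$$
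Here $\mathcal F$ is a nonempty set of nonzero integer vectors, each with at most three nonzero entries and $\|k\|_1\le\Delta$. The coefficients $\gamma_k$ are rational with $|\gamma_k|\le1$.

**Theorem 2.** *Let $P$ be admissible of degree $\Delta$, and let $\eta\in(0,1/2)$ be rational. In time polynomial in $\Delta$ and the input length, one can compute a rational matrix $A\in\mathbb C^{N\times(p+1)}$ and a rational $\delta$ such that:*

1. *$N=O\big(|\mathcal F|(\Delta+\log(|\mathcal F|/\eta))^3\big)$ and $2^{-O(\Delta^2)}\le\delta\le N$.*
2. *Each row of $A$ has $l_1$-norm at most $6$, and all entries of $Au$ have modulus at least $2$ for $u\in\Omega^{p+1}$.*
3. *The function $G(\theta)=\|A(1,e^{j\theta_1},\dots,e^{j\theta_p})^T\|_1$ satisfies*
$$G=\mathrm{const}+\delta(P+E),\qquad\|E\|_{C^1}\le\eta.$$

*Proof.* See the Appendix. ∎

Given this $A$, put $n=p+1+N$ and
$$R=\begin{pmatrix}100n\,I&A^H\\A&I\end{pmatrix}.\tag{4}$$
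Write $s=(u,y)$ with $u=(u_0,\dots,u_p)$, and let $\theta_i=\arg(u_i/u_0)$. Then
$$f(s)=\mathrm{const}+2\Re(y^HAu)\le\mathrm{const}+2G(\theta),\tag{5}$$
with equality when $y=e^{j\arg(Au)}$.

The form $f$ also has stationary points at which some $y_i$ points against $(Au)_i$. The lower diagonal block of (4) is small enough that these are not hyper points.

**Theorem 3.** *The matrix (4) is positive definite with $\kappa\le212n$. For $0\le\varepsilon<1$, each of its $\varepsilon$-hyper points satisfies*
$$\|\nabla P(\theta)\|_\infty\le\eta+120n\varepsilon/\delta.$$

*Proof.* We have $\|A\|^2\le\|A\|_F^2\le36n$. A Schur complement gives $R\succeq I/2$, and clearly $\sigma_1\le106n$.

Let $h=Au$. Write $h_i+y_i=wz$ with $w\ge0$ and $|z|=1$, so that $|z-y_i|\le\varepsilon$. Then
$$h_i=(w-1)z+(z-y_i).$$
Since $|h_i|\ge2$, we get $|w-1|>1$, and hence $w-1>0$. The inequality $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$ now gives $\big|h_i/|h_i|-z\big|\le\varepsilon$. Therefore $\|y-e^{j\arg h}\|_\infty\le2\varepsilon$.

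For the main entries, (2) gives $|\Im(\bar u_i(A^Hy)_i)|\le106n\varepsilon$. Since $\partial_iG=\Im(\bar u_i(A^He^{j\arg h})_i)$, it follows that $|\partial_iG|\le106n\varepsilon+12n\varepsilon$. Part 3 of Theorem 2 finishes the proof. ∎

## IV. Results on the Complexity of Hyper Points

**Theorem 4.** *Let the input be a rational Hermitian positive definite matrix $R$, written in binary.*

1. *Given also a rational $\varepsilon>0$ in binary, finding a rational $\varepsilon$-hyper point is PLS-complete.*
2. *Finding $\hat s$ with $\|\hat s-s\|_\infty\le1/10$ for some hyper point $s$ is PLS-hard.*

*Both statements remain true under the restriction $\kappa\le212n$.*

We reach this result through Theorems 5 and 6. The reduction starts from the following PLS-complete problem [15] (see also [8]).

**ITER:** A Boolean circuit computes a map $C$ from $\{0,\dots,V-1\}$ to itself, where $V$ is a power of two and $C(0)>0$. Call $v$ *active* if $C(v)>v$. Find an active $v$ such that $C(v)$ is inactive.

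We first encode ITER on a two-dimensional torus. That a periodic function can do this is due to Hollender and Zampetakis [11], and our layout of rows and columns is adapted from [8]. We give a short version suited to our purpose.

Let $c:\mathbb Z^2\to\mathbb Z$. An edge of the grid is a *drop* if $c$ strictly decreases along it in the eastward or northward direction. A unit square is *bad* if it has both a horizontal and a vertical drop.

**Theorem 5.** *Given an ITER instance, let $M=16V$. There is a polynomial-time computable $c:\mathbb Z^2\to\mathbb Z$ with*
$$c(a+M,b)=c(a,b+M)=c(a,b)-1$$
*and $-2\le c\le1$ on $[0,M)^2$, such that every bad square yields a solution of the instance in polynomial time.*

*Proof.* See the Appendix. ∎

Next we smooth $c$. Let $\chi(t)=\exp(-1/t)$ for $t>0$ and $\chi(t)=0$ otherwise, and put
$$\beta(x)=\frac{\chi(1-|x|)}{\chi(1-|x|)+\chi(|x|)}.$$
This smooth bump is supported on $[-1,1]$ and is nondecreasing on $[-1,0]$. Its integer translates sum to one. Hence
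$$\Lambda(x,y)=x+y+M\sum_{a,b\in\mathbb Z}c(a,b)\beta(x-a)\beta(y-b)$$
is $M$-periodic in both variables. On the square $[a,a+1]\times[b,b+1]$,
$$\partial_x\Lambda=1+M\beta'(x-a-1)\sum_{b'\in\{b,b+1\}}\big(c(a+1,b')-c(a,b')\big)\beta(y-b').$$
This is at least $1$ unless the square has a horizontal drop. The same reasoning applies to $\partial_y\Lambda$, so
$$\|\nabla\Lambda(x,y)\|_\infty<1\quad\Longrightarrow\quad(x,y)\text{ lies in a bad square.}\tag{6}$$

The function $\Lambda$ has exponentially fine detail. We replace it by a polynomial of modest degree in more variables, all of whose nearly stationary points still reveal a solution.

**Theorem 6.** *From an ITER instance one can compute, in polynomial time, an admissible $P$ of polynomially bounded degree and a rational $\eta\in(0,1/2)$ with the following property. If $\|\nabla P(\theta)\|_\infty\le2\eta$, then a solution of the instance can be computed in polynomial time from any estimate of $\theta$ modulo $2\pi$ with entrywise error at most $1/4$.*

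*Proof.* See the Appendix. ∎

*Proof of Theorem 4.* Take $P$ and $\eta$ from Theorem 6, form the matrix (4), and set $\varepsilon=\delta\eta/(120n)$. All these data have polynomial length. By Theorem 3, every $\varepsilon$-hyper point has $\|\nabla P(\theta)\|_\infty\le2\eta$, and so yields a solution of ITER.

A vector within $1/10$ of an exact hyper point determines each $\theta_i$ with error at most $2\arcsin(1/10)<1/4$. It therefore yields a solution too. This proves both hardness claims.

For membership in PLS, compute a rational $\sigma\in(0,\sigma_n]$ of polynomial length. Restrict the entries of $s$ to the rational points $\pm(1+jt)/(1-jt)$, with $t$ on a dyadic grid in $[-1,1]$. Define the successor of $s$ by rounding $T(s)$ to this set. Polynomially many bits ensure that rounding changes $f$ by at most $\sigma\varepsilon^2/2$. By (3), the integer potential $\lfloor2f(s)/(\sigma\varepsilon^2)\rfloor$ increases whenever $s$ is not an $\varepsilon$-hyper point. Every local optimum of this search problem is therefore a valid answer. ∎

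Part 2 implies in particular that locating a local maximum to constant accuracy is PLS-hard. In part 1, a very small $\varepsilon$ is unavoidable when $\kappa=O(n)$, because Theorem 1 handles inverse polynomial $\varepsilon$.

## V. Worst-Case Examples

The bounds of this section concern (1) itself and need no complexity assumption.

### A. The Exponent of $\varepsilon$

The first example is a chain of phases, each turning twice as fast as its predecessor. It is a periodic relative of Nesterov's Chebyshev–Rosenbrock function [16].

**Theorem 7.** *For arbitrarily small $\varepsilon>0$ there are a positive definite matrix with $n=O(\log^4(1/\varepsilon))$ and $\kappa\le212n$, and a starting point, for which (1) needs at least a constant times $\varepsilon^{-2}n^{-4}$ steps to reach an $\varepsilon$-hyper point.*

*Proof.* For $m\ge2$, let $\eta=2^{-m-8}$ and
$$P(\theta)=\tfrac14\cos\theta_1+\sum_{k=1}^m\cos w_k,\qquad w_k=\theta_{k+1}-2\theta_k.$$
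Form the matrix (4) and put $\varepsilon=\delta\eta/(120n)\le\eta$. Here $\Delta=3$, so $n=O(m^4)$ and $\delta$ is bounded below by an absolute constant. Start at $\theta_1=\pi/2$, with all $w_k=0$ and $y=e^{j\arg(Au)}$.

By (3) and (5), $G$ never falls below its initial value. Hence $P\ge m-2\eta$, and so $\cos w_k\ge1/2$ at every iterate.

One step turns each $u_i$ by at most $\arcsin(0.06)$. Lift the angles to $\mathbb R$ using these small increments. Each $w_k$ then changes by less than $0.4$ per step, so it remains in $[-\pi/3,\pi/3]$. Consequently,
$$|2^{-m}\theta_{m+1}-\theta_1|=\Big|\sum_k2^{-k}w_k\Big|\le\pi/3.$$

Suppose that $s^{(t)}$ is an $\varepsilon$-hyper point. Theorem 3 gives $\|\nabla P\|_\infty\le2\eta$. The identity $\sum_{k=1}^{m+1}2^{k-1}\partial_kP=-\frac14\sin\theta_1$ then gives $|\sin\theta_1|\le1/16$. Thus $\theta_1$ has moved by at least $\pi/2-0.07$, and $\theta_{m+1}$ by at least $0.45\cdot2^m$.

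Step $i$ changes $\theta_{m+1}$ by at most $\pi d_i$, so $\sum_{i<t}d_i\ge2^m/7$. By Cauchy–Schwarz and Theorem 1, $t\ge4^m/(49n\kappa)$. Finally, $2^m$ is at least a constant times $1/(n\varepsilon)$. ∎

### B. A Doubly Exponential Plateau

The second example uses repeated squaring, a classical source of extreme flatness in real algebraic geometry (see, e.g., [17]). Here the squaring is realized exactly, by linear relations among unimodular numbers.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For every $n=2m+1\ge7$ there are $\tilde s\in\Omega^n$ with first entry $1$ and a positive definite $R$ with Gaussian integer entries, whose entries, condition number and optimal value $f_{\mathrm{opt}}$ are all $O(n)$. For every $s^{(0)}\in\Omega^n$ with first entry $1$ and $\|s^{(0)}-\tilde s\|_2\le c$:*

1. *$f(s^{(t)})\to f_{\mathrm{opt}}$.*
2. *For all $t\le2^{2^m}$, we have $f(s^{(t)})\le f_{\mathrm{opt}}-1$, and $s^{(t)}$ is at distance at least $c$ from every hyper point.*

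*Proof.* See the Appendix. ∎

The matrix in this example is a diagonal matrix minus a positive semidefinite matrix that annihilates an optimizer. It therefore admits the exact MERIT certificate of [1] (the case $\alpha_0=0$), and its semidefinite relaxation is tight.

## VI. Concluding Remarks

The worst-case cost of the local step in unimodular code design can be summarized as follows:

- Unless every PLS problem is solvable in polynomial time, no algorithm finds $\varepsilon$-hyper points in time polynomial in the input length and $\log(1/\varepsilon)$.
- For iteration (1), the exponent in $\varepsilon^{-2}$ is optimal.
- With Gaussian integer entries of polynomial size, the worst-case time that (1) spends at a constant distance from all hyper points is doubly exponential.

These are worst-case statements. They do not address structured radar covariances or uniformly random initialization. The hardness proof also uses complex entries with polynomially many bits. We leave open whether small integer entries suffice, as they do for the box-constrained problem [10], and whether finding an arbitrary stationary point of UQP is hard.

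## Appendix

### A. Proof of Theorem 2

Let $r=2^{-4\Delta-5}$. For $\vartheta\in\mathbb R^3$, put $\zeta=\sum_ie^{j\vartheta_i}$ and
$$\psi(\vartheta)=|1+r\zeta|=\sum_{a,b\ge0}\binom{1/2}{a}\binom{1/2}{b}r^{a+b}\zeta^a\bar\zeta^b.$$
We have $4^{-a}\le|\binom{1/2}{a}|\le1$ and $\sum_a|\binom{1/2}{a}|=2$. The terms with $a+b=\ell$ contain only frequencies of $l_1$-norm at most $\ell$, and their Fourier coefficients have total modulus at most $2(3r)^\ell$.

A frequency $k$ with $\|k\|_1=\ell\le\Delta$ first occurs in degree $\ell$. It occurs there for a single pair $(a,b)$, with a coefficient of modulus at least $(r/4)^\ell$. Higher degrees contribute at most $4(3r)^{\ell+1}\le\frac12(r/4)^\ell$. Therefore
$$|\hat\psi(k)|\ge\delta_0:=\tfrac12(r/4)^\Delta.$$

Set $K=3\Delta+\lceil\log_2(80|\mathcal F|/\eta)\rceil$. For each $k\in\mathcal F$, choose three coordinates containing its support, and restrict $k$ and $\theta$ to them. Put $\gamma=\delta_0\gamma_k/\hat\psi(k)$, so that $|\gamma|\le1$. For each $\varphi\in\frac{2\pi}K\{0,\dots,K-1\}^3$, give $A$ a row representing the linear form
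$$w_\varphi\Big(u_0+r\sum_ie^{j\varphi_i}u_i\Big),\qquad w_\varphi=4+\Re(\gamma e^{-jk^T\varphi})\in[3,5],$$
where $i$ runs over the three chosen coordinates. Part 2 holds with room to spare.

The contribution of these rows to $G/K^3$ is
$$K^{-3}\sum_\varphi w_\varphi\psi(\theta+\varphi)=4\sum_{l\equiv0}\hat\psi(l)e^{jl^T\theta}+\Re\Big(\gamma\sum_{l\equiv k}\hat\psi(l)e^{jl^T\theta}\Big),$$
with congruences taken modulo $K$. The terms $l=0$ and $l=k$ give a constant plus $\delta_0\Re(\gamma_ke^{jk^T\theta})$. All other terms have $\|l\|_1\ge K-\Delta$, so their total $C^1$-norm is at most
$$10\sum_{\ell\ge K-\Delta}\ell(3r)^\ell\le20(6r)^{K-\Delta}\le\frac{\delta_0\eta}{2|\mathcal F|}.$$
The last inequality uses $(6r)^2\le r/4$ and $6r\le1/2$. Summing over $k$ proves parts 1 and 3, with $\delta=K^3\delta_0$ and error $\eta/2$.

It remains to round $A$. Its entries can be computed to any prescribed number of bits in polynomial time, using the series above. Every linear form stays away from zero, so polynomially many bits preserve part 2 and change $G$ by at most $\delta\eta/2$ in $C^1$-norm. ∎

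### B. Proof of Theorem 5

*A quadrant with a modified corner.* Let $Q=\{(a,b):a\le0,\ b\le0\}$. Form $W$ by adding to $Q$, for each active $v$:

- the column $\{(2v,b):2v\le b\le2C(v)\}$;
- the row $\{(a,2v):0\le a\le2v\}$, omitting $(2u+1,2v)$ whenever $u<v<C(u)$.

For the indicator function of $W$, a bad square must have its two drops meeting at its southwest corner or at its northeast corner.

In the first case, some point of $W$ has neither its east nor its north neighbor in $W$. This point is not in $Q$, since $(0,1)\in W$. It is not in a row either: a row point lacks an east neighbor in its row only at the row's end or just before an omitted point, and in both situations a column continues north. So it is the top $(2u,2C(u))$ of a column and belongs to no row. Hence $C(u)$ is inactive, and $u$ is a solution.

In the second case, $(a,b)\notin W$ while $(a-1,b)$ and $(a,b-1)$ are in $W$. If one of these two points were in $Q$, the other would have one negative and one positive coordinate, which is impossible in $W$. So both are added points, and each has an even coordinate. Thus $a$ and $b$ have the same parity.

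If both are even, then $(a-1,b)$ lies in a row that also contains $(a,b)$, a contradiction. If $(a,b)=(2u+1,2v+1)$, the west neighbor gives $v<C(u)$ and the south neighbor gives $u<v$. But then the south neighbor was omitted. So the second case never occurs.

*A periodic staircase.* Let $L=8V$ and
$$c_0(a,b)=-\Big\lfloor\tfrac12\big(\lfloor a/L\rfloor+\lfloor b/L\rfloor\big)\Big\rfloor.$$
A square can be bad for $c_0$ only if its northeast corner is a junction $(IL,JL)$ with $I,J\in\mathbb Z$. At $l_\infty$-distance less than $L$ from this junction,
$$c_0=\mathrm{const}+\begin{cases}\mathbf 1_{(IL-1,\,JL-1)+Q},&I+J\text{ odd},\\-\mathbf 1_{(IL,\,JL)-Q},&I+J\text{ even}.\end{cases}$$
Define $c$ by replacing $Q$ with $W$ at every junction. The changes lie within distance $2V$ of their junctions, so they do not interact. The periodicity relation and the range of $c$ follow from those of $c_0$.

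The transformation $c(\cdot)\mapsto-c(-\,\cdot)$ maps drops to drops. Hence every bad square of $c$ is a translated, and possibly reflected, bad square of $\mathbf 1_W$, and it reveals a solution. ∎

### C. Proof of Theorem 6

We use the Gevrey class of order two, which consists of the smooth functions satisfying local bounds $|\partial^\alpha g|\le C^{|\alpha|+1}(\alpha!)^2$. It contains $\chi$ and the analytic functions, and it is closed under sums, products and composition. Its periodic members have Fourier coefficients of size $O(\exp(-c'\|k\|_1^{1/2}))$ for some $c'>0$ [18, Ch. 1].

Consequently, trigonometric interpolation of degree $O(b^2)$ approximates a fixed periodic member within $2^{-b}$ in $C^1$-norm. All functions below are built from $\chi$ and elementary functions, so these interpolants can be computed in time polynomial in $b$.

*Step 1: a circuit for $\Lambda$.* A *gate* is either the doubling map $\xi\mapsto2\xi$ or a Gevrey function of at most two variables that is $1$-periodic in each. A circuit has inputs $\xi_1,\xi_2$ and sets $\xi_i=g_i$ for $3\le i\le p$, where $g_i$ is a gate applied to earlier variables.

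Fix a $1$-periodic Gevrey function $\mathrm{rd}$ with $\mathrm{rd}(\xi)=4\xi$ for $|\xi|\le1/4$. A number $v\in[-1,1]$ is stored as $v/4$ and read back by $\mathrm{rd}$. Gates can then form the constant $0$, products, averages, and the NAND $1-vv'$ of stored numbers.

We claim that a polynomial-size circuit over a fixed finite list of gates computes, for all real inputs,
$$\mathrm{rd}(\xi_p)=\Phi(\xi_1,\xi_2):=\frac{\Lambda(x,y)+2M}{256M},\qquad(x,y)=M(\xi_1,\xi_2).\tag{7}$$

Put $H(a,b)=a+b+Mc(a,b)+2M$, an $M$-periodic integer function with values in $[0,8M)$. Put also $\lambda(x)=\sum_a(x-a)\beta(x-a)$, which is $1$-periodic with $|\lambda|\le1$. Then
$$\Lambda+2M=\lambda(x)+\lambda(y)+\sum_{a,b}H(a,b)\beta(x-a)\beta(y-b).\tag{8}$$

Write $M=2^{\nu+2}$. Doubling gates produce $z_i=x/2^{i+2}$ for $0\le i\le\nu$, starting from $z_\nu=\xi_1$. For $\alpha\in\{0,1,2,3\}$, a single gate applied to $z_0$ stores
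$$\omega_\alpha(x)=\sum_{q\in\mathbb Z}\beta(x-4q-\alpha).$$

Suppose that $\omega_\alpha(x)\ne0$, so that $|x-4q-\alpha|<1$ for a unique integer $q$. Then $v_0=x/4-q$ lies in a fixed interval of length $1/2$ inside $[-1,1]$. A gate applied to $z_0$ can therefore store $v_0$. Now compute
$$q_i=\sin^2\pi(z_i-v_{i-1}/2),\qquad v_i=(v_{i-1}+q_i)/2,\qquad1\le i\le\nu.$$
By induction, $q_i$ is the $i$th least significant bit of $q\bmod2^\nu$, and
$$v_i=2^{-i}\big(v_0+(q\bmod2^i)\big)\equiv z_i\pmod1.$$
This is the bit-by-bit reading used in phase estimation [19]. Treat $y$ in the same way, with a residue $\alpha'$ and an integer $q'$.

For each of the sixteen pairs $(\alpha,\alpha')$, NAND gates compute the bits of $H(4q+\alpha,4q'+\alpha')$. Repeated averaging converts these bits into the number $H/(8M)$, which we multiply by $\omega_\alpha(x)\omega_{\alpha'}(y)$. If this factor vanishes, the product is exactly zero, whatever the preceding gates computed.

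Average the sixteen products. Then average the result with $(\lambda(x)+\lambda(y))/(128M)$, which is obtained by repeated averaging with zero. By (8), this gives (7).

*Step 2: a potential for the circuit.* As in [9], we enforce the gates by penalties and give the output a small weight. Treating all the $\xi_i$ as free variables, define
$$F(\xi)=\sum_{i=3}^p\cos\pi(\xi_i-g_i)+\mu\,\mathrm{rd}(\xi_p).$$
Each cosine has two stationary branches, $\xi_i\equiv g_i$ and $\xi_i\equiv g_i+1\pmod2$. The gates were chosen so that both branches carry out the same computation.

To see this, use the coordinates $(\xi_1,\xi_2,w_3,\dots,w_p)$, where $w_i=\xi_i-g_i$. This is a triangular change of variables on $\mathbb R^p$. Let $\Psi$ denote $\mathrm{rd}(\xi_p)$ in the new coordinates. Adding an integer to some $w_i$ changes every $\xi_k$ by an integer. Hence $\Psi=\Phi(\xi_1,\xi_2)$ whenever all the $w_i$ are integers.

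Since the list of gates is finite, the chain rule gives an integer $D=2^{O(p)}$ that bounds all first and second partial derivatives of $\Psi$ and of the $\xi_k$ in the new coordinates. Choose $\mu=1/(1000pD^2)$.

Suppose that $\|\nabla_\xi F\|_\infty\le\mu^2$. In the new coordinates $F=\sum\cos\pi w_i+\mu\Psi$, and each partial derivative has modulus at most $pD\mu^2$. The derivative in $w_i$ gives $\pi|\sin\pi w_i|\le2\mu D$, so $w_i$ is within $\mu D$ of an integer. The derivatives in $\xi_1,\xi_2$ give $|\partial_1\Psi|,|\partial_2\Psi|\le pD\mu$. Moving each $w_i$ to its nearest integer, we obtain
$$\|\nabla\Phi\|_\infty\le pD\mu+pD^2\mu\le1/500.$$
Since $\nabla\Phi=\nabla\Lambda/256$, the point $(x,y)$ lies in a bad square by (6). Moreover, modulo $1$, every $\xi_k$ is within $pD^2\mu=1/1000$ of its exact circuit value.

*Step 3: decoding.* Put $\theta=\pi\xi$. An estimate of $\theta$ with error at most $1/4$ gives each exact $z_i$ modulo $1$ with error less than $1/8$.

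An estimate of $z_{i-1}=2z_i$ with error $e\le1/8$ leaves two candidates for $z_i$, at distance $1/2$ from each other. One of them has error at most $e/2$. The direct estimate of $z_i$ identifies it, because $1/8+1/16<1/4$. Repeating this for $i=1,\dots,\nu$ determines $x$ modulo $M$ within $1/2$, and likewise $y$. Testing the nearby squares finds a bad one, and Theorem 5 gives a solution.

*Step 4: truncation.* Each term of $F$ is $2$-periodic and involves at most three variables. Apart from the factor $\mu$, it comes from a fixed finite list of Gevrey functions. We can thus compute a rational trigonometric polynomial $\tilde F$ of polynomial degree, with at most three variables per monomial, such that $\|F-\tilde F\|_{C^1}\le\mu^2/2$.

Remove the constant term of $\tilde F(\theta/\pi)$, and divide by a positive integer $\Gamma$ bounding the moduli of its coefficients. The result is an admissible $P$. With $\eta=\mu^2/(16\Gamma)$, the condition $\|\nabla P\|_\infty\le2\eta$ implies $\|\nabla_\xi F\|_\infty\le\mu^2$, so Steps 2 and 3 apply. ∎

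### D. Proof of Theorem 8

Fix a large integer $q$, and then a much larger integer $1/\rho$. Put $\tau=\rho^2$. The constants in $O(\cdot)$ may depend on $q$, but not on $\rho$ or $m$. Write $s=(s_0,a_1,b_1,\dots,a_m,b_m)$, and define $Bs=(e_1,\dots,e_m)$ by
$$e_k=\frac q2(a_k+b_k-2s_0)+\begin{cases}(a_{k+1}-b_{k+1})/(2j),&k<m,\\ \tau s_0,&k=m.\end{cases}$$

Each row of $B$ has at most five nonzero entries, of modulus at most $q$. Each column other than the first has at most two. Hence
$$R_0=I+5q^2\,\mathrm{Diag}(m,2,\dots,2)-B^HB\succeq I.$$
The matrix $R=4R_0/\tau^2$ has Gaussian integer entries and satisfies the stated size bounds once $q$ and $\rho$ are fixed. It generates the same iterates as $R_0$, so we work with $R_0$.

On $\Omega^n$ the objective is a constant minus $g=\sum_k|e_k|^2$. Introduce angles by $a_k=s_0e^{j(\varphi_k+\theta_k)}$ and $b_k=s_0e^{j(\varphi_k-\theta_k)}$. Then
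$$e_k/s_0=q(e^{j\varphi_k}\cos\theta_k-1)+e^{j\varphi_{k+1}}\sin\theta_{k+1},$$
where the last term means $\tau$ for $k=m$. All rows of $R_0$ except the first have $l_1$-norm $O(1)$. Writing $g_t=g(s^{(t)})$, we obtain from (3) and (2) that
$$d_t^2\le g_t-g_{t+1},\qquad\|\nabla g(s^{(t)})\|_2=O(d_t).\tag{9}$$
In particular, every accumulation point of the iterates is stationary.

*Step 1: stationary points with $g\le1/(4q^2)$.* Normalize $s_0=1$. The bound on $g$ implies
$$|a_k-1|^2+|b_k-1|^2=2\Re(2-a_k-b_k)\le8/q.$$
So the angles can be taken in the cube of half-width $3q^{-1/2}$ around the origin. On this cube, the Hessian of $g$ in $\varphi$ is tridiagonal and differs from $2q^2I$, entrywise, by at most an absolute constant times $q^{3/2}$. Thus $g$ is strictly convex in $\varphi$. It is also even in $\varphi$, so a stationary point has $\varphi=0$.

The $e_k$ are then real. With $e_0=0$, stationarity in $\theta_k$ reads
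$$e_{k-1}\cos\theta_k=qe_k\sin\theta_k.$$
If $\theta_1\ne0$, then $e_1=0$ and $\sin\theta_2=q(1-\cos\theta_1)\ne0$. By induction all $e_k$ vanish, so $g=0$.

If instead $\theta_{k-1}=0$ for some $2\le k\le m$, the equation becomes $\sin\theta_k(\cos\theta_k-qe_k)=0$. Since $|qe_k|\le1/2<\cos\theta_k$, this forces $\theta_k=0$. Thus $\theta_1=0$ forces all angles to vanish. Every stationary point in this range therefore either has $g=0$ or is the origin, where $g=\tau^2$.

*Step 2: flatness near the origin.* Let $\mathcal B$ be the cube of half-width $\rho$, and let $z$ collect all the angles except $\theta_1$. On $\mathcal B$, the Hessian of $g$ in $z$ has boundedly many nonzero entries per row. It differs entrywise by $O(\rho)$ from a diagonal matrix with entries $2$ and $2q^2$. It is therefore at least $I$.

For $|\theta_1|\le\rho$, define $z^*$ by $\varphi^*=0$, $\theta_1^*=\theta_1$ and $\sin\theta^*_{k+1}=q(1-\cos\theta^*_k)$. Then $0\le\theta_{k+1}^*\le q(\theta_k^*)^2$. So this point lies in $\mathcal B$, and
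$$(q\theta_m^*)^2\le\eta:=(q\rho)^{2^m}\le\tau^2/2,$$
where the last inequality uses $m\ge3$.

At $z^*$ we have $e_1=\dots=e_{m-1}=0$ and $\tau-\eta\le e_m\le\tau$. Hence $\tau^2-2\tau\eta\le g(z^*)\le\tau^2$ and $\|\nabla_zg(z^*)\|_2^2\le4\tau^2\eta$. Strong convexity in $z$ now gives, throughout $\mathcal B$,
$$g\ge\tau^2-\eta,\qquad\|\nabla g\|_2^2\ge2(g-\tau^2).\tag{10}$$

*Step 3: the trajectory.* Let $\tilde s$ have $s_0=1$, $\theta_1=\rho/2$ and $z=0$. Start within distance $\rho^2$ of $\tilde s$, with $s_0=1$. Then $g_0=O(\rho^4)$, so Step 1 applies to all accumulation points. By (9), every step has $d_t=O(\rho^2)$. A step changes each angle by $O(d_t)$.

Put $\gamma_t=g_t-\tau^2$, and let $t_0$ be the first time at which $\gamma_t<0$. Suppose that $t+1<t_0$ and $s^{(t)}\in\mathcal B$. Then (9) and (10) give $\sqrt{\gamma_t}=O(d_t)$ and
$$d_t^2\le2\sqrt{\gamma_t}\big(\sqrt{\gamma_t}-\sqrt{\gamma_{t+1}}\big).$$
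Thus $d_t=O(\sqrt{\gamma_t}-\sqrt{\gamma_{t+1}})$. By telescoping and induction, all angles stay within $O(\rho^2)$ of those of $\tilde s$ up to and including time $t_0$.

The time $t_0$ is finite. Otherwise there would be a stationary accumulation point with $\theta_1\ne0$ and $g\ge\tau^2$, contrary to Step 1. After $t_0$ we have $g_t\le g_{t_0}<\tau^2$, so Step 1 gives $g_t\to0$. This proves part 1.

Now let $t_0\le t\le2^{2^m}$ and suppose that $s^{(t)}\in\mathcal B$. By (9) and (10), $\sum_{t_0\le i<t}d_i^2\le\eta$. Therefore
$$\sum_{t_0\le i<t}d_i\le\sqrt{t\eta}\le(2q\rho)^{2^{m-1}}=O(\rho^4).$$
So the angles at time $t$ are still within $O(\rho^2)$ of those of $\tilde s$, and the next iterate also lies in $\mathcal B$. By induction, this holds for all $t\le2^{2^m}$.

At these times $g_t\ge\tau^2/2$ by (10), which is an objective gap of at least $2$ for $R$. Finally, $0<g=O(\rho^2)$ on $\mathcal B$, so by Step 1 the origin is the only stationary point in $\mathcal B$. The iterates stay at least $\rho/4$ away from both the origin and the boundary of $\mathcal B$, in the maximum norm on angles. Since hyper points are stationary, part 2 follows with $c=\rho^2$. ∎

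## References

[1] M. Soltanalian and P. Stoica, "Designing unimodular codes via quadratic optimization is not always hard," arXiv:1303.0152, 2013.

[2] S. Zhang and Y. Huang, "Complex quadratic optimization and semidefinite programming," *SIAM J. Optim.*, vol. 16, 2006.

[3] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, vol. 37, 1988.

[4] N. Boumal, "Nonconvex phase synchronization," *SIAM J. Optim.*, vol. 26, 2016.

[5] H. Liu, M.-C. Yue, and A. M.-C. So, "On the estimation performance and convergence rate of the generalized power method for phase synchronization," *SIAM J. Optim.*, vol. 27, 2017.

[6] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[7] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, 1991.

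[8] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," in *Proc. STOC*, 2021.

[9] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *Proc. STOC*, 2024.

[10] A. Deligkas, M. Fasoulakis, and S. D. Ioannidis, "The complexity of KKT points of quadratic programs with polynomially-bounded coefficients," arXiv:2611.03945, 2026.

[11] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," in *Proc. COLT*, 2023.

[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, vol. 20, 2010.

[13] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

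[14] R. Oliveira and B. M. Terhal, "The complexity of quantum spin systems on a two-dimensional square lattice," *Quantum Inf. Comput.*, vol. 8, 2008.

[15] T. Morioka, "Classification of search problems and their definability in bounded arithmetic," M.Sc. thesis, University of Toronto, 2001.

[16] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optim. Methods Softw.*, vol. 28, 2013.

[17] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[18] L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

[19] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," arXiv:quant-ph/9511026, 1995.
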